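\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=165mm,top=22mm,bottom=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{notation}{Notation}

\newcommand{\cat}{\mathop{\bigcirc}\limits}
\newcommand{\pp}{\mathbf p}
\newcommand{\qq}{\mathbf q}
\newcommand{\hh}{\mathbf h}
\newcommand{\mm}{\mathbf m}
\newcommand{\nb}{\operatorname{nb}}
\newcommand{\ul}[1]{\underline{#1}}

\title{A Short Correctness Proof for the Distributed-Memory\\
Parallelization of Pull Particle Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pahlke and Sbalzarini that their
cell-list parallelization of particle methods on distributed memory returns the
sequential result, up to the order of the particles. The assumptions are theirs.
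Interactions are of pull type, order-independent, and unaffected by earlier
interactions of the partner. Neighborhoods are unaffected by interactions.
Particles stay in a box, interact and move within a cutoff radius, and do not
write to the global variable. Particles may be created and deleted. We make four
conventions explicit; one of them omits from a printed formula a self-transfer
that would duplicate particles. The proof views the storage of all processes as
one matrix indexed by cells. Each of the four phases of the scheme then becomes a
single assignment, and one invariant gives the theorem. No earlier result on
particle methods is assumed.
\end{abstract}

\noindent\textbf{Keywords:} particle methods, parallelization, distributed
memory, cell lists, program correctness

\section{Introduction}

Large simulations in science and engineering run on computers whose memory is
divided among many processes. A model is usually specified sequentially, so its
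parallel implementation needs a justification. Such a justification is most
useful if it covers a whole class of algorithms and is short enough to be checked
by those who write the code.

Particle methods are one such class. They include Molecular Dynamics
\cite{Alder} and Smoothed Particle Hydrodynamics \cite{Gingold}. For short-range
interactions, they are commonly parallelized by combining cell lists
\cite{Hockney} with a decomposition of space \cite{Plimpton,Incardona}. Each
process owns a region, copies the particles near it, and hands over the particles
that leave it. Wang et al.\ \cite{Wang} formalized this pattern for agent
simulations with order-independent effects and bounded visibility.

Bamme and Sbalzarini \cite{Bamme} gave a mathematical definition of particle
methods; see also \cite{Def}. On this basis, Pahlke and Sbalzarini \cite{PS}
specified a distributed-memory scheme and proved it equivalent to the sequential
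method for a class of pull interactions without global operations. Theirs is the
closest earlier work, and the only proof of this theorem known to
us.\footnote{All statements about \cite{PS} refer to the arXiv version of January
2024. We have not seen the text of the journal version.} It uses seven lemmata,
two results from \cite{Bamme}, and three inductions over time. Much of it is
spent on translating indices and on carrying permutations through the phases of
the scheme.

Here, we prove that theorem under its eight conditions, with the conventions
stated in Section~\ref{sec:main}, from three short lemmata and one induction over
time. Three choices shorten the argument. First, we name each storage compartment
by its process and by the cell it represents. The storage becomes a matrix, in
which migration splits a diagonal entry along its row and then joins the entries
of a column. Second, we compare each compartment directly with the sequential
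state, up to order, so that no permutation is ever computed. Third, we regard the
cells outside the domain as ordinary cells that happen to be empty. Correct
values, correct ownership, and correct behavior at the boundary are then one
statement.

The ingredients are standard. Invariants relating two programs go back at least
to Milner \cite{Milner}. Reading a personalized data exchange as a matrix
transposition is textbook material \cite{Grama}. Particle states are treated as
multisets in \cite{Jeggle,Strozzi}. Our Lemma~\ref{lem:seq} is the result that
\cite{PS} takes from \cite{Bamme}, and the exchange of adjacent interactions in
Lemma~\ref{lem:local} is the argument of \cite[Lemma~2]{PS}; we prove both again.
Our contribution is the shorter proof, not the scheme or the theorem.

\section{Background}

We fix the notation and recall the sequential algorithm.

\subsection{Terminology and Notation}

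\begin{notation}
\textbf{Bold symbols} denote finite tuples, $P^*$ is the set of finite tuples
over $P$, and $()$ is the empty tuple. \textbf{Concatenation} is written $\circ$
or $\bigcirc$. An index $p\in\pp$ runs through the entries of $\pp$ in order,
with repetitions.
\end{notation}

\begin{defi}
Two tuples are \textbf{equal up to order}, $\pp\simeq\qq$, if one arises by
permuting the entries of the other. This relation is preserved by concatenation,
by selecting the entries with a given property, and by replacing each entry $p$
with a tuple that depends only on $p$.
\end{defi}

\begin{notation}
An \textbf{underlined number} is a constant vector in $\mathbb Z^d$. Floors and
inequalities of vectors are taken by component. For $J\in\mathbb Z^d$, the
\textbf{box} $[J]$ is $\{j\in\mathbb Z^d:\ul1\le j\le J\}$.
\end{notation}

In \cite{PS}, a point $j$ of a box $[J]$ is labeled by the number
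$1+\sum_{m=1}^d(j_m-1)J_1\cdots J_{m-1}$. By uniqueness of division with
remainder, this is a bijection onto $\{1,\dots,J_1\cdots J_d\}$. We therefore use
the points themselves as labels, and traverse boxes in the order of these
numbers. The label $(3^d+1)/2$ in $[\ul3]$, for example, is the point $\ul2$.

\subsection{Mathematical Definition of Particle Methods}

\begin{defi}[\cite{Bamme,PS}]
A \textbf{particle method} consists of a particle space $P$, a space $G$ of
values of the global variable, and five functions:
\begin{align*}
u&:(G\times P^*)\times\mathbb N\to\mathbb N^* &&\text{(neighborhood)},\\
f&:G\to\{\top,\bot\} &&\text{(stopping condition)},\\
i&:G\times P\times P\to P\times P &&\text{(interact)},\\
e&:G\times P\to G\times P^* &&\text{(evolve)},\\
\mathring e&:G\to G &&\text{(evolve the global variable)}.
\end{align*}
An \textbf{instance} is an initial state $[g^1,\pp^1]\in G\times P^*$.
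\end{defi}

\begin{defi}
The \textbf{sequential step} $s$ transforms a state $[g,\pp]$ as follows.
\begin{enumerate}
\item \emph{Interaction.} For $j=1,\dots,|\pp|$, evaluate the list
$u([g,\pp],j)$ on the current state, and for each $k$ in it assign
$(p_j,p_k)\gets i(g,p_j,p_k)$.
\item \emph{Evolution.} For $j=1,\dots,|\pp|$, assign $(g,\qq_j)\gets e(g,p_j)$.
Then replace $\pp$ by $\bigcirc_j\,\qq_j$.
\item Assign $g\gets\mathring e(g)$.
\end{enumerate}
The \textbf{sequential run} is given by $[g^{t+1},\pp^{t+1}]=s([g^t,\pp^t])$ as
long as $f(g^t)=\bot$. If it stops at time $T$, its result is
$S([g^1,\pp^1]):=[g^T,\pp^T]$.
\end{defi}

\section{The Distributed Scheme for Pull Particle Methods}\label{sec:main}

Each particle $p$ has a position $x(p)\in\mathbb R^d$. Fix a cutoff radius
$r_c>0$, a domain $[D_{\min},D_{\max})\subset\mathbb R^d$, and a predicate
$\Omega$ on $G\times P\times P$. Given $g$, we call $q$ a \emph{neighbor} of $p$
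if $|x(q)-x(p)|\le r_c$ and $\Omega(g,q,p)$ holds. The conditions of \cite{PS}
are the following. Conditions (C2) and (C3) concern the sequential run; the
others hold for all arguments.

\begin{itemize}
\item[(C1)] $u([g,\pp],j)$ lists, in increasing order, the $k$ for which $p_k$ is
a neighbor of $p_j$.
\item[(C2)] All particles of all states lie in the domain.
\item[(C3)] Each particle that a step produces from $p\in\pp^t$ lies within
distance $r_c$ of $x(p)$.
\item[(C4)] Interactions are of pull type: $i(g,p,q)=(p\cdot q,\,q)$. This
defines the product $p\cdot q$, whose dependence on $g$ we suppress.
\item[(C5)] Earlier interactions of the partner do not matter:
$a\cdot(p\cdot q)=a\cdot p$.
\item[(C6)] The order of interactions does not matter:
$(a\cdot p)\cdot q=(a\cdot q)\cdot p$.
\item[(C7)] Replacing an entry $p_j$ of $\pp$ by $p_j\cdot p_k$ changes none of
the lists $u([g,\pp],n)$.
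\item[(C8)] Evolution keeps the global variable: $e(g,p)=(g,E_g(p))$. This
defines $E_g(p)\in P^*$.
\end{itemize}
We extend the product to tuples by
$p\cdot(q_1,\dots,q_n):=(\cdots(p\cdot q_1)\cdots)\cdot q_n$ and $p\cdot():=p$.

\paragraph{Cells.}
The cell of a particle, the grid, and the surroundings of a cell are
\begin{gather*}
c(p):=\Big\lfloor\frac{x(p)-D_{\min}}{r_c}\Big\rfloor+\ul1,\qquad
W:=[I]\ \text{ with }\ I:=\Big\lfloor\frac{D_{\max}-D_{\min}}{r_c}\Big\rfloor+\ul1,\\
N(w):=w+\{-1,0,1\}^d .
\end{gather*}
For every $v\in\mathbb Z^d$, let $\pp|_v$ be the subtuple of the particles of
$\pp$ in cell $v$. Since the floor is monotone and
$\lfloor a+1\rfloor=\lfloor a\rfloor+1$, we have
\begin{align}
x(p)\in[D_{\min},D_{\max})&\ \Longrightarrow\ c(p)\in W,\label{eq:inside}\\
|x(q)-x(p)|\le r_c&\ \Longrightarrow\ c(q)\in N(c(p)).\label{eq:near}
\end{align}

\paragraph{The scheme.}
There is one process for each $w\in W$. It stores its own global variable $g$ and
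one tuple of particles in each \emph{compartment} $l\in[\ul3]$. Compartment
$\ul2$ is the \emph{center}. Initially, process $w$ holds $g^1$, its center holds
the particles of $\pp^1|_w$ in any order, and its other compartments are empty.
The scheme uses three address functions:
\begin{align*}
\alpha(w,q)&:=c(q)-w+\ul2, &&\text{defined if this lies in }[\ul3],\\
\beta(w,l)&:=w+l-\ul2, &&\text{defined if this lies in }W,\\
\gamma(k,j)&:=3j+k-\ul3, &&\text{for }k\in[\ul3]\text{ and }
\ul1\le j\le\lfloor(I-k+\ul3)/3\rfloor .
\end{align*}
Communication takes place in consecutive rounds $k\in[\ul3]$. The processes
$\gamma(k,j)$ are \emph{active} in round $k$. A parallel step has four phases.
\begin{description}
\item[copy.] In each round, each active process $w$ overwrites its compartment
$l$ with the center of process $\beta(w,l)$, for every $l$.
\item[step.] Each process concatenates its compartments to a tuple $\hh$. For
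each entry $h_j$ of its center, it forms $h_j\cdot(h_k:k\in u([g,\hh],j))$. It
applies the evolution loop to these particles and stores the output as its
center.
\item[dist.] Each process $w$ sets its center aside and empties all compartments.
It then appends each particle $q$ of the former center to compartment
$\alpha(w,q)$.
\item[collect.] In each round, each active process $w$ appends compartment
$\ul4-l$ of process $\beta(w,l)$ to its own center, for every $l\ne\ul2$.
\end{description}
Afterwards, each process assigns $g\gets\mathring e(g)$. Parallel steps are
repeated as long as $f(g)=\bot$ on the first process. The final state is the
result $\tilde S$ of the \emph{parallel run}.

\paragraph{Conventions.}
Four points of \cite{PS} need a definite reading, which we fix as follows.
\begin{enumerate}
\item A transfer with undefined $\beta$ is skipped, since there is no process to
read from.
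\item The phase collect omits $l=\ul2$. The displayed formula in \cite{PS} runs
over all $l$. Taken literally, it appends each center to itself and so duplicates
a particle at rest. The text there describes collecting from the other processes,
and we follow the text.
\item If a particle interacts with itself in the sequential step, the first
output of $i$ is kept. This agrees with the formula for the interaction loop that
is used in the proof in \cite{PS}.
\item In \cite{PS}, (C3) is written $|x_j^t-x_j^{t+1}|\le r_c$. The two forms
coincide if $e$ always returns one particle. Otherwise the index $j$ does not
follow a particle, and we read the bound as relating a particle to its offspring.
Some such bound is needed: if a particle stays in place and emits a second one
three cells away, then $\alpha$ is undefined. The remark after the proof of
Theorem~\ref{thm} covers the index-wise reading whenever the scheme can be
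executed.
\end{enumerate}

\subsection{Lemmata}

We assume (C1)--(C8) from now on. Let $\nb_g(p,\qq)$ be the subtuple of the
neighbors of $p$ in $\qq$. The \emph{offspring} of $p$ in the environment $\qq$
is the tuple
\[
F_g(p,\qq):=E_g\big(p\cdot\nb_g(p,\qq)\big).
\]
The three lemmata below are proved in Appendix~\ref{app}. The first two say that
the sequential step computes offspring, and that offspring can be computed
locally.

\begin{lemma}\label{lem:seq}
The sequential step replaces each entry $p$ of $\pp$ by $F_g(p,\pp)$, and $g$ by
$\mathring e(g)$.
\end{lemma}

\begin{lemma}\label{lem:local}
If $c(p)=w$ and $\hh\simeq\bigcirc_{v\in N(w)}\,\pp|_v$, then
$F_g(p,\hh)=F_g(p,\pp)$.
\end{lemma}

The third lemma removes the addresses and rounds. For $w\in W$ and $v\in N(w)$,
we write
\[
A_{wv}:=\text{compartment }v-w+\ul2\text{ of process }w .
\]
Row $w$ of the matrix $A$ is the storage of process $w$, and the diagonal holds
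the centers. The column index $v$ may lie outside $W$.

\begin{lemma}\label{lem:matrix}
Each phase has the effect of the following assignments, performed simultaneously
for all $w\in W$, with all other entries unchanged:
\begin{align*}
&\text{copy:}&A_{wv}&\gets A_{vv}&&(v\in N(w)\cap W),\\
&\text{step:}&A_{ww}&\gets\cat_{p\in A_{ww}}F_g\Big(p,\cat_{v\in N(w)}A_{wv}\Big),\\
&\text{dist:}&A_{wv}&\gets A_{ww}|_v&&(v\in N(w)),\\
&\text{collect:}&A_{ww}&\gets\cat_{v\in N(w)\cap W}A_{vw}&&(\text{with }v=w\text{ first}).
\end{align*}
The phase dist is defined if and only if, for every $w$, all particles of
$A_{ww}$ have their cells in $N(w)$. Moreover, two processes that are active in
the same round never access a common process.
\end{lemma}

\subsection{Proof of equivalence with the sequential algorithm}

\begin{theorem}[Pahlke and Sbalzarini \cite{PS}]\label{thm}
Let a particle method and an instance satisfy \textup{(C1)--(C8)}, with the
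conventions above. Then every step of the parallel run is defined, and the
parallel run stops if and only if the sequential run does, at the same time $T$.
At each time $t$ of the runs, every process holds $g^t$, and the centers satisfy
$A^t_{ww}\simeq\pp^t|_w$. In particular, if the runs stop, there is a permutation
$\sigma$ such that
\[
S([g^1,\pp^1])=\Big[\tilde g,\ \sigma\Big(\cat_{w\in W}A^T_{ww}\Big)\Big],
\]
where $\tilde g$ is the global variable of the first process in the result
$\tilde S$ and $A^T$ is the storage in $\tilde S$.
\end{theorem}

\begin{proof}
We show by induction that, at time $t$, every process holds $g^t$ and
\begin{equation}\label{eq:inv}
A_{wv}\simeq\pp^t|_v\qquad\text{whenever }v=w\text{ or }v\notin W .
\end{equation}
By (C2) and \eqref{eq:inside}, $\pp^t|_v$ is empty for $v\notin W$ at all times.
So the claim holds for $t=1$ by the initialization.

Suppose it holds at time $t$. Both runs evaluate the same stopping condition
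$f(g^t)$, so both stop or both continue. Suppose they continue, and write
$g=g^t$ and $\pp=\pp^t$. Let
\[
\mm_w:=\cat_{p\in\pp|_w}F_g(p,\pp)
\]
be the sequential offspring of cell $w$. The cells $w\in W$ partition $\pp$, so
Lemma~\ref{lem:seq} gives
\begin{equation}\label{eq:next}
\pp^{t+1}\simeq\cat_{w\in W}\mm_w .
\end{equation}
By (C3) and \eqref{eq:near},
\begin{equation}\label{eq:band}
\mm_w|_v=()\qquad\text{for }v\notin N(w).
\end{equation}
We now apply the assignments of Lemma~\ref{lem:matrix} in turn. For all $w\in W$
and $v\in N(w)$, we obtain
\begin{align*}
&\text{after copy:}&A_{wv}&\simeq\pp|_v
&&\text{by \eqref{eq:inv}},\\
&\text{after step:}&A_{ww}&\simeq\mm_w
&&\text{by Lemma~\ref{lem:local}},\\
&\text{after dist:}&A_{wv}&\simeq\mm_w|_v
&&\text{(defined by \eqref{eq:band})},\\
&\text{after collect:}&A_{ww}&\simeq\cat_{v\in N(w)\cap W}\mm_v|_w
\simeq\cat_{v\in W}\mm_v|_w\simeq\pp^{t+1}|_w
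&&\text{by \eqref{eq:band} and \eqref{eq:next}}.
\end{align*}
The last line uses that $v\in N(w)$ if and only if $w\in N(v)$. For $v\notin W$,
collect leaves $A_{wv}\simeq\mm_w|_v$. By \eqref{eq:next}, this is part of
$\pp^{t+1}|_v=()$, and hence empty. Thus \eqref{eq:inv} holds at time $t+1$.
Finally, each process replaces $g^t$ by $\mathring e(g^t)=g^{t+1}$, which
completes the induction.

If the runs stop at time $T$, then $\tilde g=g^T$ and
$\bigcirc_{w\in W}A^T_{ww}\simeq\bigcirc_{w\in W}\,\pp^T|_w\simeq\pp^T$.
\end{proof}

\paragraph{Remark.}
Condition (C3) was used only to obtain \eqref{eq:band}, and the relation
$A_{ww}\simeq\mm_w$ was derived without it. By Lemma~\ref{lem:matrix},
\eqref{eq:band} therefore holds exactly when dist is defined. So the theorem
remains true if (C3) is replaced by the assumption that $\alpha$ is defined
whenever the parallel run evaluates it.

\section{Conclusions and Discussion}

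We proved that, under (C1)--(C8) and the stated conventions, the distributed
scheme of \cite{PS} reproduces the sequential run up to the order of the
particles. The proof follows the invariant \eqref{eq:inv} through four
assignments. The invariant concerns exactly those compartments that copy does not
fill from another process, and this is why no separate analysis of the boundary
is needed. The facts that particles stay within the storage, stay within the
grid, and reach their owners are Lemmata~5, 6, and~7 in \cite{PS}. Here they are
read off from the same computation that identifies the values of the particles.

The proof also shows where the conditions enter. Conditions (C4), (C5), (C7), and
(C8) make the sequential step act on each particle separately. Conditions (C1)
and (C6) make this action local and independent of order. Conditions (C2) and
(C3) ensure that every new particle has an owner within reach. The checkerboard
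rounds prevent overlapping communication, but for the computed values it matters
only that each process is active exactly once.

The limitations of the original theorem remain. It does not cover interactions
that change both partners, global reductions, or jumps across a periodic domain
that violate (C3). Condition (C6) is an exact identity, which floating-point
summation generally does not satisfy. We have not revisited the complexity bounds
of \cite{PS}. Since the argument needs only elementary facts about finite tuples
and integer rounding, it may be a convenient starting point for a machine-checked
proof.

\appendix
\section{Proofs of Lemmata}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Let $\pp$ be the tuple at the start of the interaction loop, and $\pp'$ the
current tuple. By (C4), each assignment replaces one entry $p'_j$ by
$p'_j\cdot p'_k$ and changes nothing else. By (C7) and (C5), respectively, this
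preserves the identities
\[
u([g,\pp'],n)=u([g,\pp],n),\qquad a\cdot p'_n=a\cdot p_n
\qquad\text{for all }n\text{ and all }a\in P .
\]
Hence pass $j$ performs $p'_j\gets p'_j\cdot p_k$ for the $k$ in $u([g,\pp],j)$.
No other pass changes entry $j$, so by (C1) it ends as $p_j\cdot\nb_g(p_j,\pp)$.
By (C8), the evolution loop keeps $g$ and replaces this entry by
$F_g(p_j,\pp)$. Then $g$ becomes $\mathring e(g)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By \eqref{eq:near}, every neighbor of $p$ has its cell in $N(w)$. Therefore
$\nb_g(p,\hh)\simeq\nb_g(p,\pp)$. By (C6), exchanging two adjacent entries of a
tuple $\qq$ does not change $p\cdot\qq$, and such exchanges generate all
permutations. Thus $p\cdot\nb_g(p,\hh)=p\cdot\nb_g(p,\pp)$, and we apply $E_g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
\emph{Rounds.} The bounds on $j$ say precisely that $\gamma(k,j)\in W$ and
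$j\ge\ul1$. Every $w\in W$ has a unique representation $w=3(j-\ul1)+k$ with
$k\in[\ul3]$ and $j\ge\ul1$, so each process is active in exactly one round. Two
processes $w\ne w'$ of the same round differ by at least $3$ in some coordinate.
They access only processes in $N(w)$ and $N(w')$, and these sets are disjoint.

\emph{Copy and collect.} Put $v=w+l-\ul2$. As $l$ runs through $[\ul3]$, $v$ runs
through $N(w)$, and $\beta(w,l)=v$ is defined exactly for $v\in W$. Compartment
$l$ of process $w$ is $A_{wv}$. Compartment $\ul4-l=w-v+\ul2$ of process $v$ is
$A_{vw}$. So copy overwrites $A_{wv}$ with $A_{vv}$, and collect appends $A_{vw}$
to $A_{ww}$ for $v\ne w$. Copy transfers diagonal entries and changes none of
them. Collect transfers off-diagonal entries and changes none of them. Every
transfer therefore carries a value from the start of its phase, and the rounds
have the same effect as the simultaneous assignments.

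\emph{Step and dist.} By (C1), the process turns each particle $p$ of its center
into $p\cdot\nb_g(p,\hh)$, where $\hh=\bigcirc_{v\in N(w)}A_{wv}$. By (C8), the
evolution loop turns this into $F_g(p,\hh)$. Finally, $\alpha(w,q)$ is defined
exactly if $c(q)\in N(w)$, and it then addresses $A_{w,c(q)}$.
\end{proof}

\end{document}
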